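\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Gradient tracking on random backward cones removes the logarithmic communication overhead in distributed non-convex finite-sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
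\maketitle

\begin{abstract}
We study smooth non-convex finite sums whose $M$ samples are stored at $n$ agents of a network with radius $\rho$. Jiang, Zeng, Sun and Chen proved that their algorithm GT-VR converges at the rate $\cO(1/k)$ if $\rho^2<1/3$, at a cost of order $M$ gradients per iteration. Later methods reach the optimal cost $\sqrt M$. When there are more agents than samples per agent, however, they pay a logarithmic factor in communication, and the methods that avoid this factor compute at least $n$ gradients per iteration. We show that neither loss is necessary. Our algorithm, GT-Cone, picks a random agent and performs only those gradient tracking updates that can influence this agent within one phase. For every doubly stochastic network with $\rho<1$ and diameter $D$, it finds a point with $\E\|\nabla f\|^2\le\epsilon$ using $\cO(M+\sqrt M L\Delta/\epsilon)$ gradients and $\cO(D+L\Delta/((1-\rho)\epsilon))$ rounds, where $L$ is the smoothness constant and $\Delta$ is the initial gap. For datasets of equal size, both bounds are optimal up to absolute constants on every network with $\rho^2<1/3$. The factor $1/(1-\rho)$ is optimal for directed networks, and we give accelerated bounds for undirected ones.
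\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} from data held by many devices leads to a finite-sum problem over a network. Two resources measure the cost of solving it: the total number of component gradients and the number of communication rounds. Variance reduction \cite{sarah,spider,page} saves the first, and gradient tracking \cite{next,diging} lets agents with different data make progress by talking only to their neighbors. This paper asks whether one algorithm can be optimal in both resources for all numbers of agents and samples.

Let $n$ agents hold $m$ samples each, and put $M=nm$. Write $\gamma=1-\rho$ for the spectral gap, $D$ for the diameter, and $\Lambda=L\Delta/\epsilon$ for the order of the number of steps of gradient descent. Jiang, Zeng, Sun and Chen \cite{gtvr} proved an $\cO(1/k)$ rate for GT-VR when $\rho^2<1/3$. Their condition on the probability $P$ of computing a full local gradient forces $P>1/2$, so an iteration costs more than $M/2$ gradients on average. D-GET \cite{dget}, GT-SAGA \cite{gtsaga} and GT-SARAH \cite{gtsarah} are cheaper for large $m$. The best possible count is $\Theta(M+\sqrt M\Lambda)$. On one machine it is attained in \cite{spider,page}, and the lower bound for individually smooth components was recently proved in \cite{peng}.

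The closest results to ours are DESTRESS \cite{destress} and the two versions of DEAREST \cite{dearest1,dearest2}. For symmetric weights, the first version of DEAREST has the leading round count $\Lambda/\sqrt\gamma$, which is optimal in terms of $\gamma$ \cite{ludesa,yuan}. Each of its agents draws $\lceil6\sqrt{m/n}\rceil\ge1$ samples per iteration. Its gradient count is therefore of order $M+(n+\sqrt M)\Lambda$, which is optimal for $m\ge n$ but not for $n\gg m$. DESTRESS and the revised DEAREST activate agents at random and obtain the optimal gradient count for all $n$ and $m$, but their round counts carry a logarithmic factor. One can also run a centralized method over a spanning tree, as in \cite{scaman,ludesa}. This takes order $D\Lambda$ rounds, and $D=\Omega(\log n)$ on graphs of bounded degree. Table~\ref{tab} shows that a gap remains even on the well-connected networks of \cite{gtvr}.

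\begin{table}[t]
\caption{Order of the coefficient of $\Lambda=L\Delta/\epsilon$ for symmetric weights with $\rho^2<1/3$. Initialization terms are omitted.}
\label{tab}
\centering
\begin{tabular}{l|c|c}
\hline
Method & Gradients & Rounds\\
\hline
GT-VR \cite{gtvr} & $M$ & $1$\\
DEAREST, first version \cite{dearest1} & $n+\sqrt M$ & $1$\\
DESTRESS \cite{destress} & $\sqrt M$ & $\log(2+n/m)$\\
DEAREST, revised \cite{dearest2} & $\sqrt M$ & logarithmic\\
PAGE \cite{page} on a spanning tree & $\sqrt M$ & $D$\\
\textbf{GT-Cone} & $\sqrt M$ & $1$\\
\hline
Lower bound & $\sqrt M$ & $1$\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item[(1)] We design GT-Cone, in which the agents that compute are those in the backward dependence cone of a random agent. It converges at the rate $\cO(1/k)$ for every $\rho<1$, with step-size $1/(10L)$. The bound does not depend on the heterogeneity of the local gradients.
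\item[(2)] GT-Cone needs $\cO(M+\sqrt M\Lambda)$ gradients and $\cO(D+\Lambda/\gamma)$ rounds. For a constant spectral gap, this removes the logarithm from the round count of gradient-optimal methods. Equivalently, it lowers the leading gradient count of round-optimal methods by the factor $\sqrt{n/m}$, which can be as large as $\sqrt n$. To our knowledge, no earlier method attains both lower bounds when $n\gg m$.
\item[(3)] For symmetric weights, we reach the optimal gradient count in $\cO(D+\Lambda/\sqrt\gamma)$ rounds under a volume growth condition. If long messages are allowed, then on every graph the overhead relative to this bound is at most of order $\min\{\gamma^{-1/4},\sqrt{\log n}\}$.
\end{itemize}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:alg} describes the problem and the algorithm. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:ana}. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:con} concludes. The appendix constructs the mixing rules and proves the lower bounds on rounds.

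\section{Notations and Preliminaries}\label{sec:pre}
\subsection{Mathematical notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\Pi=\one\one^T/n$. For a stack $\bu=(u_1,\dots,u_n)$ of vectors in $\R^d$, put
\[
|\bu|^2=\frac1n\sum_{i=1}^n\|u_i\|^2,\quad \bar u=\frac1n\sum_{i=1}^nu_i,\quad \bu_\perp=\bu-\bar u .
\]
Here a vector is identified with the stack of its $n$ copies. Thus $|\bu|^2=\|\bar u\|^2+|\bu_\perp|^2$. An $n\times n$ matrix acts on stacks by $(S\bu)_i=\sum_jS_{ij}u_j$.

A weight matrix $W=(w_{ij})$ defines a directed graph in which $j$ can send to $i$ when $w_{ij}>0$. Let $\dist(j,i)$ be the length of a shortest path from $j$ to $i$, and let $D$ be its largest value. A matrix $Q$ has \emph{range} $\ell$ if $Q_{ij}=0$ whenever $\dist(j,i)>\ell$. Constants in $\cO$, $\Omega$ and $\Theta$ in our results are absolute.

\subsection{Stochastic theory}
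Besides the orthogonality of martingale differences, we use two classical facts.

\begin{lemma}[Robbins and Siegmund \cite{rs}]\label{lem:rs}
Let $U^k,\beta^k\ge0$ be adapted to a filtration $(\mathcal F^k)$. If $\E[U^{k+1}|\mathcal F^k]\le U^k+\beta^k$ and $\sum_k\beta^k<\infty$ almost surely, then $U^k$ converges almost surely.
\end{lemma}

\begin{lemma}[Varopoulos--Carne bound \cite{carne}]\label{lem:carne}
If $W$ is symmetric and stochastic, then for every integer $s\ge1$,
\[
(W^s)_{ij}\le2\exp\big(-\dist(i,j)^2/(2s)\big).
\]
\end{lemma}

\section{Problem Description and Distributed Solver Design}\label{sec:alg}
A network of $n\ge2$ agents has to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\quad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x),
\end{equation}
where only agent $i$ can evaluate $\nabla f_{i,j}$. Put $M=\sum_im_i$. In one round, every agent may send a message along each outgoing link. The agents know the network and share a random seed. We call an algorithm \emph{narrowband} if each link carries at most $12$ vectors of $\R^d$ per round.

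The difficulty appears when $n\gg m$. A budget of $\sqrt M$ gradients per step lets only a fraction $\pi=\sqrt{m/n}$ of the agents compute. If they are activated independently, their gradient differences are scaled by $1/\pi$. The usual remedy for the resulting variance is to average over about $1/\pi$ agents before the next step, which takes order $\log(1/\pi)$ rounds on a graph of bounded degree.

We instead define a process in which \emph{all} agents compute, so that nothing is rescaled, and we read its result at one random agent. If every update uses only a few other agents, then this result depends on few updates, even after order $\log n$ steps. The other updates need not be performed. The network is synchronized only at the end of such a phase, so the cost of crossing it is shared by many steps. We need the following properties of the averaging step.

\begin{definition}\label{def:mix}
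Let $1/n\le\theta\le1$. A random $n\times n$ matrix $S$ with finitely many values is a \emph{$\theta$-mixing rule} if $S\one=\one$ and, for every deterministic stack $\bu$,
\begin{align}
\E\,\overline{S\bu}&=\bar u,\label{eq:M1}\\
\E|S\bu-\bar u|^2&\le\tfrac14|\bu_\perp|^2,\label{eq:M2}\\
\E\|\overline{S\bu}-\bar u\|^2&\le\theta|\bu_\perp|^2.\label{eq:M3}
\end{align}
\end{definition}

Our basic rule is as follows. In each of $\ell=\lceil\ln4/\gamma\rceil$ rounds, every agent $i$ copies the value of one agent $j$, chosen with probability $w_{ij}$. Six independent runs of this procedure are carried out in parallel, and each agent averages its six results.

Algorithm~\ref{alg} takes a mixing rule and a phase length $T\le\sqrt M$. Its other parameters are
\begin{equation}\label{eq:par}
\eta=\frac1{10L},\qquad P=\frac T{\sqrt M},\qquad b=\lceil T\sqrt M\rceil .
\end{equation}
All its random draws are independent.

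\begin{algorithm}[t]
\caption{GT-Cone}\label{alg}
\begin{algorithmic}[1]
\State All agents start with $z^0$ and obtain $v^0=\nabla f(z^0)$.
\For{$k=0,1,\dots$}
\State Draw $S_0,\dots,S_{T-1}$ from the mixing rule, and draw a root $I$ uniformly from $\{1,\dots,n\}$.
\State Form the cone: $\cA_T=\{I\}$ and, for $t=T-1,\dots,0$,
\[
\cA_t=\cA_{t+1}\cup\bigcup_{i\in\cA_{t+1}}\{j:(S_t)_{ij}\ne0\}.
\]
\State Set $x_i^0=z^k$ and $y_i^0=v^k$ for all $i$.
\For{$t=0,\dots,T-1$}
\State Each $i\in\cA_{t+1}$ draws $s_i^t$ uniformly from $\{1,\dots,m_i\}$ and computes
\begin{align}
x_i^{t+1}&=\textstyle\sum_j(S_t)_{ij}(x_j^t-\eta y_j^t),\label{eq:x}\\
y_i^{t+1}&=\textstyle\sum_j(S_t)_{ij}y_j^t\notag\\
&\quad+\nabla f_{i,s_i^t}(x_i^{t+1})-\nabla f_{i,s_i^t}(x_i^t).\label{eq:y}
\end{align}
\EndFor
\State The root broadcasts $z^{k+1}=x_I^T$.
\State With probability $P$, set $v^{k+1}=\nabla f(z^{k+1})$. Otherwise draw $b$ pairs $(i,j)$, with $i$ uniform and then $j$ uniform in $\{1,\dots,m_i\}$, and set
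\[
v^{k+1}=v^k+\frac1b\sum_{(i,j)}\big(\nabla f_{i,j}(z^{k+1})-\nabla f_{i,j}(z^k)\big).
\]
\State The sum defining $v^{k+1}$ is collected along a shortest-path tree and broadcast.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The update of $v^k$ is PAGE \cite{page}. The updates \eqref{eq:x}--\eqref{eq:y} are gradient tracking with SARAH differences, as in \cite{dget,gtsarah}. Evaluating a distributed algorithm at a random vertex by simulating only its neighborhood is an idea of Parnas and Ron \cite{parnas}. Sampling neighbors to keep this neighborhood small is familiar from graph neural networks \cite{sage}, and the copying procedure is a synchronous voter model \cite{voter}. What we add is the use of the cone as an activation schedule, together with the proof that one agent's value after a whole phase makes the progress of $T$ gradient steps.
\end{remark}

\section{Convergence Result}\label{sec:res}
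\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(1)] For every $i$ and all $x,y\in\R^d$,
\[
\frac1{m_i}\sum_{j=1}^{m_i}\|\nabla f_{i,j}(x)-\nabla f_{i,j}(y)\|^2\le L^2\|x-y\|^2 .
\]
\item[(2)] $W$ is nonnegative and doubly stochastic, and its radius $\rho=\|W-\Pi\|$ satisfies $\gamma=1-\rho>0$.
\item[(3)] $f(z^0)-\inf f\le\Delta<\infty$.
\end{itemize}
\end{assumption}
Condition (1) holds if every $f_{i,j}$ is $L$-smooth, as assumed in \cite{gtvr}. It implies that $f_i$ and $f$ are $L$-smooth.

The iterates of GT-Cone are the values of the roots. For $0\le t<T$, let $\hat x^{kT+t}$ and $\hat y^{kT+t}$ be the vectors $x_I^t$ and $y_I^t$ of phase $k$.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold. Run GT-Cone with a $\theta$-mixing rule and $1\le T\le\min\{1/\theta,\sqrt M\}$. Then $f(z^k)$ converges almost surely, and for every $K\ge1$,
\begin{align}
\frac1K\sum_{s=0}^{K-1}\E\|\nabla f(\hat x^s)\|^2&\le\frac{40L\Delta}K,\label{eq:rate}\\
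\frac1K\sum_{s=0}^{K-1}\E\|\hat y^s-\nabla f(\hat x^s)\|^2&\le\frac{47L\Delta}K.\label{eq:trackrate}
\end{align}
\end{theorem}
Consensus needs no separate estimate, since all agents hold exactly the same point $z^k$ between phases.

\begin{definition}
An algorithm finds an \emph{$\epsilon$-accurate stationary point} if all agents return the same point $x$ and $\E\|\nabla f(x)\|^2\le\epsilon$.
\end{definition}

For symmetric $W$, let $R$ be the largest integer in $[0,D]$ such that a ball of radius $R$ around a uniformly random agent contains at most $\sqrt M$ agents in expectation. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\Lambda=L\Delta/\epsilon\ge1$. In each case below, there are a mixing rule and a phase length with which GT-Cone finds an $\epsilon$-accurate stationary point using at most
\[
8M+280\sqrt M\,\Lambda
\]
component gradients in expectation, summed over all agents.
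\begin{itemize}
\item[(1)] For every $W$, it is narrowband and the number of rounds is
\[
\cO\big(D+\Lambda/\gamma\big).
\]
\item[(2)] For symmetric $W$, it is narrowband and the number of rounds is
\[
\cO\Big(D+\frac{D+1}{R+1}\cdot\frac{\Lambda}{\sqrt\gamma}\Big).
\]
\item[(3)] For symmetric $W$ and messages of unrestricted length, the number of rounds is
\[
\cO\Big(D+\min\big\{\gamma^{-1/4},\sqrt{\ln n}\big\}\frac{\Lambda}{\sqrt\gamma}\Big).
\]
\end{itemize}
\end{theorem}

We state the lower bounds on rounds for \emph{span algorithms}, the usual model in this area \cite{scaman,ludesa,yuan}. Each agent owns a subspace of $\R^d$, initially $\{0\}$. Between rounds it may add any number of its component gradients, evaluated at points of its subspace. In a round it adds the subspaces of the agents that can send to it. Its output lies in its subspace. Randomization, knowledge of the network and long messages are all allowed. GT-Cone with $z^0=0$ is a span algorithm.

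\begin{proposition}\label{prop:low}
Let $\Lambda$ exceed a sufficiently large absolute constant. Consider span algorithms on problems with $L$-smooth components and $f(0)-\inf f\le\Delta$.
\begin{itemize}
\item[(1)] If two sets $\mathcal V_1,\mathcal V_2$ of at least $n/4$ agents each have distance $h\ge1$ from $\mathcal V_1$ to $\mathcal V_2$, then $\Omega(D+h\Lambda)$ rounds are necessary. In particular, $\Omega(D+\Lambda)$ rounds are necessary on every network.
\item[(2)] For every $\rho_0\in[0,1)$, there are arbitrarily large networks with doubly stochastic $W$, positive diagonal and $\rho\le\rho_0$ on which $\Omega(D+\Lambda/(1-\rho_0))$ rounds are necessary.
\end{itemize}
\end{proposition}

For gradients we use \cite[Theorem 3.1 and Appendix F]{peng}. It states that, when $M$ and $\Lambda$ exceed absolute constants, every randomized algorithm needs $\Omega(M+\sqrt M\Lambda)$ component queries to find an $\epsilon$-accurate stationary point of a worst-case average of $M$ functions that are each $L$-smooth. This also holds for expected query counts. It applies to \eqref{eq:prob} when the $m_i$ are equal. Together with Theorem~\ref{thm:main}(1) and Proposition~\ref{prop:low}, it gives the following.

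\begin{corollary}\label{cor}
Let the $m_i$ be equal, and let $M$ and $\Lambda$ exceed absolute constants. On every network with $\rho^2<1/3$, the optimal number of gradients is $\Theta(M+\sqrt M\Lambda)$, the optimal number of rounds of a span algorithm is $\Theta(D+\Lambda)$, and one narrowband algorithm attains both. Over all doubly stochastic networks, the factor $1/\gamma$ in Theorem~\ref{thm:main}(1) cannot be improved.
\end{corollary}

\begin{remark}
The gain over \cite{destress,dearest1,dearest2} concerns $n\gg m$. For $m\ge n$ we have $R=D$, and Theorem~\ref{thm:main}(2) recovers the leading terms of \cite{dearest1}. Those papers use gossip only, whereas GT-Cone also uses a spanning tree once per phase. The paper \cite{dearest2} further separates global from mean-squared smoothness, which we do not.

For arbitrary symmetric $W$ with $\gamma\to0$, we do not close the gap completely. When $m\le n^{c}$ for a fixed $c<1$, part (3) reduces the overhead from $\log n$ to at most $\sqrt{\log n}$, using long messages. When $n/m$ grows very slowly, the factor $\log(2+n/m)$ of \cite{destress} can be smaller than ours.
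\end{remark}

\section{Theoretical Analysis}\label{sec:ana}
The analysis has three steps. We first replace the cone by a process on all agents and bound the disagreement in that process. We then prove a descent inequality for one phase and sum it over the phases. Finally, we choose the mixing rule and count gradients and rounds.

Until the proof of Theorem~\ref{thm:conv}, fix a phase $k$ and condition on all earlier phases. Write $z=z^k$, $z^+=z^{k+1}$ and $\delta=v^k-\nabla f(z^k)$. Draw the samples $s_i^t$ for all agents. The \emph{full process} $(\bx^t,\by^t)$ is obtained by applying \eqref{eq:x}--\eqref{eq:y} at every agent. Each random variable below takes finitely many values, so all expectations exist.

\begin{lemma}\label{lem:cone}
The full process is independent of $I$. For $i\in\cA_t$, the values $x_i^t,y_i^t$ computed by GT-Cone equal those of the full process.
\end{lemma}
\begin{proof}
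The full process is a function of the matrices $S_t$ and the samples $s_i^t$, which gives the first claim. The second is clear for $t=0$. The update of $i\in\cA_{t+1}$ reads only the values of $i$ and of agents $j$ with $(S_t)_{ij}\ne0$. All of them belong to $\cA_t$, so the claim follows by induction.
\end{proof}

Since $I\in\cA_t$ for all $t$, it suffices to study the full process at an independent uniform agent. For $0\le t<T$, put
\[
\be^t=\bx^{t+1}-(\bar x^t-\eta\bar y^t)
\]
and define nonnegative numbers by
\begin{gather*}
p_t^2=\E|\bx^t_\perp|^2,\quad q_t^2=\E|\by^t_\perp|^2,\quad r_t^2=\E\|\bar y^t\|^2,\\
\sigma_t^2=\E|\be^t|^2,\quad \mu_t^2=\E|\bx^{t+1}-\bx^t|^2 .
\end{gather*}
Let $p,q,r,\sigma,\mu$ be the Euclidean norms of these five sequences. For example, $r^2=\sum_{t<T}r_t^2$.

\begin{proposition}\label{prop:dis}
Under the hypotheses of Theorem~\ref{thm:conv},
\begin{equation}\label{eq:dis}
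L\mu\le r/6,\qquad q\le r/3,\qquad p\le\sigma\le\eta r/3 .
\end{equation}
\end{proposition}
\begin{proof}
The matrix $S_t$ is independent of $(\bx^t,\by^t)$. Applying \eqref{eq:M2} to $\bx^t-\eta\by^t$ gives
\[
\sigma_t\le(p_t+\eta q_t)/2 .
\]
Since $\bx^{t+1}_\perp=\be^t_\perp$ and $\bx^{t+1}-\bx^t=\be^t-\bx^t_\perp-\eta\bar y^t$,
\[
p_{t+1}\le\sigma_t,\qquad \mu_t\le\sigma_t+p_t+\eta r_t .
\]
The samples $s_i^t$ are independent of $(\bx^t,\bx^{t+1})$. By Assumption~\ref{ass}(1), the stack of gradient differences in \eqref{eq:y} has mean square at most $L^2\mu_t^2$. With \eqref{eq:M2} this yields
\[
q_{t+1}\le q_t/2+L\mu_t .
\]
Take Euclidean norms over $t$ and use $p_0=q_0=0$. We obtain $p\le\sigma$, then $\sigma\le\eta q$, and $q\le2L\mu$. Hence
\[
\mu\le2\sigma+\eta r\le4\eta L\mu+\eta r=\tfrac25\mu+\eta r .
\]
Thus $\mu\le5\eta r/3$, and \eqref{eq:dis} follows from $\eta L=1/10$.
\end{proof}

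A random mixing rule need not preserve averages, so the usual gradient tracking identity fails. The next proposition shows that the defect is a small martingale.

\begin{proposition}\label{prop:track}
Under the hypotheses of Theorem~\ref{thm:conv},
\begin{equation}\label{eq:track}
H\triangleq\sum_{t<T}\E\|\bar y^t-\nabla f(\bar x^t)\|^2\le2T\|\delta\|^2+\frac7{25}r^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $g^t=\frac1n\sum_i\nabla f_i(x_i^t)$. Let $\xi_i^t$ be the gradient difference in \eqref{eq:y} minus $\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t)$. Then $\bar y^0-g^0=\delta$ and
\[
\bar y^{t+1}-g^{t+1}=(\bar y^t-g^t)+(\overline{S_t\by^t}-\bar y^t)+\bar\xi^t .
\]
In step $t$, reveal first $S_t$ and then the samples. By \eqref{eq:M1} and \eqref{eq:M3}, the second term on the right is a martingale difference with mean square at most $\theta q_t^2$. Given $S_t$ and the past, the $\xi_i^t$ are independent and centered. So $\bar\xi^t$ is a martingale difference with mean square at most $L^2\mu_t^2/n\le\theta L^2\mu_t^2$. By orthogonality and \eqref{eq:dis},
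\[
\E\|\bar y^t-g^t\|^2\le\|\delta\|^2+\theta(q^2+L^2\mu^2)\le\|\delta\|^2+\tfrac5{36}\theta r^2 .
\]
Moreover, $\|g^t-\nabla f(\bar x^t)\|\le L|\bx^t_\perp|$ and $L^2p^2\le r^2/900$. Since $T\theta\le1$,
\[
H\le2T\|\delta\|^2+\big(\tfrac{10}{36}+\tfrac2{900}\big)r^2 ,
\]
which is \eqref{eq:track}.
\end{proof}

We now compare the cost at the two ends of the phase.

\begin{proposition}\label{prop:phase}
Let $G=\sum_{t<T}\E\|\nabla f(x_I^t)\|^2$. Under the hypotheses of Theorem~\ref{thm:conv},
\begin{align}
\tfrac12G+\tfrac35r^2&\le20L\big(f(z)-\E f(z^+)\big)+2T\|\delta\|^2,\label{eq:desc}\\
L^2\E\|z^+-z\|^2&\le Tr^2/50 .\label{eq:move}
\end{align}
\end{proposition}
\begin{proof}
Put $u^t=\bar x^t$ for $t<T$, and $u^T=x_I^T=z^+$. Then $u^0=z$ and
\begin{equation}\label{eq:u}
u^{t+1}=u^t-\eta\bar y^t+\zeta^t,
\end{equation}
where $\zeta^t=\bar e^t$ for $t<T-1$ and $\zeta^{T-1}=e_I^{T-1}$. By \eqref{eq:M1} and the independence of $I$, each $\zeta^t$ has mean zero given the matrices and samples of the steps before $t$. Also $\E\|\zeta^t\|^2\le\sigma_t^2$. Smoothness of $f$ therefore gives
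\begin{align*}
\E f(u^{t+1})\le{}&\E f(u^t)-\eta\E\langle\nabla f(\bar x^t),\bar y^t\rangle\\
&+\tfrac L2(\eta^2r_t^2+\sigma_t^2).
\end{align*}
Sum over $t$, multiply by $2/\eta=20L$, and use $2\langle a,c\rangle=\|a\|^2+\|c\|^2-\|a-c\|^2$. With $\bar G=\sum_{t<T}\E\|\nabla f(\bar x^t)\|^2$ and $\sigma^2\le\eta^2r^2/9$, we get
\[
20L\big(\E f(z^+)-f(z)\big)\le-\bar G-r^2+H+\tfrac19r^2 .
\]
Because $I$ is uniform and independent of the full process,
\[
G\le2\bar G+2L^2p^2\le2\bar G+\tfrac2{900}r^2 .
\]
Now \eqref{eq:desc} follows from \eqref{eq:track} and $1-\frac19-\frac7{25}-\frac1{900}>\frac35$.

Finally, sum \eqref{eq:u} over $t$. The $\zeta^t$ are orthogonal, so
\[
\big(\E\|z^+-z\|^2\big)^{1/2}\le\eta\sqrt T\,r+\sigma\le\tfrac43\eta\sqrt T\,r .
\]
This gives \eqref{eq:move}, since $(4/30)^2<1/50$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:conv}:}
\begin{proof}
Let $\delta^k=v^k-\nabla f(z^k)$, so $\delta^0=0$. With probability $P$ we have $\delta^{k+1}=0$. Otherwise $\delta^{k+1}-\delta^k$ is an average of $b$ conditionally independent centered vectors, each with conditional mean square at most $L^2\|z^{k+1}-z^k\|^2$. Hence
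\begin{equation}\label{eq:page}
\E\|\delta^{k+1}\|^2\le(1-P)\E\|\delta^k\|^2+\frac{L^2}b\E\|z^{k+1}-z^k\|^2 .
\end{equation}
Fix a number $N$ of phases. Let $\mathsf G_N$ and $\mathsf R_N$ be the expected sums of $G$ and $r^2$ over the phases $k<N$. Sum \eqref{eq:page}, and use \eqref{eq:move} and $Pb\ge T^2$:
\begin{equation}\label{eq:delta}
2T\sum_{k<N}\E\|\delta^k\|^2\le\frac{2T^2}{50Pb}\mathsf R_N\le\frac{\mathsf R_N}{25}.
\end{equation}
Summing \eqref{eq:desc} over the phases now gives
\[
\tfrac12\mathsf G_N+\tfrac{14}{25}\mathsf R_N\le20L\Delta .
\]
Thus $\mathsf G_N\le40L\Delta$ and $\mathsf R_N\le36L\Delta$ for every $N$. The first bound proves \eqref{eq:rate}.

Within a phase, split $y_I^t-\nabla f(x_I^t)$ into $y_I^t-\bar y^t$, $\bar y^t-\nabla f(\bar x^t)$ and $\nabla f(\bar x^t)-\nabla f(x_I^t)$. This gives
\[
\sum_{t<T}\E\|y_I^t-\nabla f(x_I^t)\|^2\le3(q^2+H+L^2p^2).
\]
By \eqref{eq:dis}, \eqref{eq:track} and \eqref{eq:delta}, the expected sum over the phases is at most
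\[
3\big(\tfrac19+\tfrac8{25}+\tfrac1{900}\big)\mathsf R_N\le47L\Delta .
\]
This proves \eqref{eq:trackrate}.

By \eqref{eq:desc}, the expectation of $f(z^{k+1})$ given the earlier phases is at most $f(z^k)+\eta T\|\delta^k\|^2$. By \eqref{eq:delta}, $\sum_k\|\delta^k\|^2<\infty$ almost surely. Lemma~\ref{lem:rs}, applied to $f(z^k)-\inf f$, completes the proof.
\end{proof}

It remains to find mixing rules that are quick to apply and have small cones. Call a rule \emph{$B$-sparse} if each row always has at most $B$ nonzero entries off the diagonal.

\begin{proposition}\label{prop:rules}
Let Assumption~\ref{ass}(2) hold.
\begin{itemize}
\item[(1)] Let $\ell=\lceil\ln4/\gamma\rceil$. There is a $6$-sparse rule with $\theta=\min\{1,\ell/n\}$ that can be applied to two stacks in $\ell$ narrowband rounds. Moreover, $D\le3\ell\ln n$.
\item[(2)] If $W$ is symmetric, some polynomial in $W$ of degree $\ell$, with $1\le\ell\le4/\sqrt\gamma$, is a rule with $\theta=1/n$. Moreover, $D\le12\gamma^{-1/2}\ln n$.
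\item[(3)] If $W$ is symmetric, there is a $B$-sparse rule with $\theta=1/n$ and range $\ell$ such that
\[
\ell+\frac{\ln(B+1)}{\sqrt\gamma}=\cO\Big(\frac{\min\{\gamma^{-1/4},\sqrt{\ln n}\}}{\sqrt\gamma}\Big).
\]
\end{itemize}
\end{proposition}
\begin{proof}
The constructions are given in Appendix~\ref{app:rules}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
In each case, use the rule from the corresponding part of Proposition~\ref{prop:rules}. It takes $\ell$ rounds to apply: by copying in case (1), by gossip in case (2), and by relaying along shortest paths in case (3). Agents outside $\cA_t$ supply the input zero, which does not affect the results in $\cA_{t+1}$. Relaying needs no gradients. We will choose $T$ so that
\begin{equation}\label{eq:T}
\begin{gathered}
T\le\min\{1/\theta,\sqrt M\},\qquad T\ell\le D+\ell,\\
\E\,\#\cA_t\le\sqrt M\quad(1\le t\le T).
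\end{gathered}
\end{equation}

Assume \eqref{eq:T} for now. Run $N=\lceil40\Lambda/T\rceil$ phases, and broadcast $\hat x^s$ for a uniform index $s<NT$. By \eqref{eq:rate}, this point is $\epsilon$-accurate.

In expectation, a phase uses at most $2T\sqrt M$ gradients in the cone and $PM+2b\le5T\sqrt M$ gradients for $v^{k+1}$. Since $NT\le40\Lambda+T$, the total is at most
\[
M+7\sqrt M(40\Lambda+T)\le8M+280\sqrt M\Lambda .
\]
A broadcast or a sum along a shortest-path tree takes at most $D$ rounds, with one vector per link. A phase therefore takes at most $T\ell+3D$ rounds, and initialization and output take at most $3D$ more. The number of rounds is
\begin{equation}\label{eq:rounds}
\cO\big(D+\Lambda(\ell+D/T)\big).
\end{equation}

\emph{Cases (1) and (3).} The rule is $B$-sparse, with $B=6$ in case (1). Hence $\#\cA_t\le(B+1)^{T-t}$. Take
\[
T=\min\Big\{1+\big\lfloor\log_{B+1}\sqrt M\big\rfloor,\ \max\{1,\lfloor D/\ell\rfloor\}\Big\}.
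\]
Then $T\le(B+1)^{T-1}\le\sqrt M$. Either $T=1$ or $T\ell\le D<n$, and both imply $T\theta\le1$. So \eqref{eq:T} holds. Since $M\ge n$,
\[
\frac DT\le2\ell+\frac{2D\ln(B+1)}{\ln n}.
\]
In case (1), the bound $D\le3\ell\ln n$ gives $\ell+D/T=\cO(1/\gamma)$. In case (3), the bound $D\le12\gamma^{-1/2}\ln n$ gives $\ell+D/T=\cO(\ell+\gamma^{-1/2}\ln(B+1))$. Both claims follow from \eqref{eq:rounds}.

\emph{Case (2).} Take $T=1+\lfloor R/\ell\rfloor$. The graph is connected and $R\le D<n$, so every ball of radius $R$ has at least $R+1$ agents. Thus $T\le R+1\le\min\{n,\sqrt M\}$. For $t\ge1$, the set $\cA_t$ lies in the ball of radius $(T-1)\ell\le R$ around $I$. So \eqref{eq:T} holds. Finally, $T\ge(R+1)/\ell$, and \eqref{eq:rounds} gives the claim.
\end{proof}

\section{Examples}\label{sec:ex}
We report no numerical experiments. Instead, we evaluate the bounds on two families of networks with $m=\cO(1)$ samples per agent.

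\emph{Expanders.} Take a family of bounded-degree graphs with $\rho^2<1/3$, so that $D=\Theta(\log n)$. The best earlier bounds have leading terms of either $n\Lambda$ gradients and $\Lambda$ rounds, or $\sqrt n\Lambda$ gradients and $\Lambda\log n$ rounds. GT-Cone uses $\cO(n+\sqrt n\Lambda)$ gradients and $\cO(\log n+\Lambda)$ rounds. Both are optimal by Corollary~\ref{cor}.

\emph{Hypercubes.} Let $n=2^\kappa$ and let $W$ be the lazy random walk on $\{0,1\}^\kappa$. Then $\gamma=1/\kappa$ and $D=\kappa$. The binary entropy of $1/10$ is less than $1/2$, so a ball of radius $\lfloor\kappa/10\rfloor$ has at most $\sqrt n$ agents. Theorem~\ref{thm:main}(2) gives the optimal gradient count in $\cO(\log n+\Lambda\sqrt{\log n})$ narrowband rounds. By the central limit theorem, for large $\kappa$ at least a quarter of the vertices have weight at most $\kappa/2-\sqrt\kappa/4$, and as many have weight at least $\kappa/2+\sqrt\kappa/4$. Proposition~\ref{prop:low}(1) shows that the round count is optimal as well.

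\section{Conclusion}\label{sec:con}
Restricting gradient tracking to the backward cone of a random agent gives the optimal gradient complexity without a logarithmic cost in communication. For datasets of equal size, this determines the joint complexity, up to absolute constants, on every network admitted by the convergence theorem of GT-VR. It also gives the optimal worst-case dependence on the radius for directed networks. It remains open whether $\cO(M+\sqrt M\Lambda)$ gradients and $\cO(D+\Lambda/\sqrt\gamma)$ rounds can be achieved together on every undirected network when $n\gg m$.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:rules}}\label{app:rules}
\begin{proof}
All the rules below satisfy $S\one=\one$. It therefore suffices to check \eqref{eq:M1}--\eqref{eq:M3} when $\bar u=0$.

We start with the diameter. Suppose that $Q$ has range $\ell$, $Q\Pi=\Pi Q=\Pi$ and $\|Q-\Pi\|\le1/4$. For $s=1+\lfloor\log_4n\rfloor$, every entry of $Q^s=\Pi+(Q-\Pi)^s$ is at least $1/n-4^{-s}>0$. Since $Q^s$ has range $s\ell$ and $n\ge2$,
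\begin{equation}\label{eq:diam}
D\le\ell(1+\log_4n)\le3\ell\ln n .
\end{equation}

(1) A \emph{copy matrix} $C$ has independent rows, and its $i$th row is the $j$th unit vector with probability $w_{ij}$. Let $Y=C_\ell\cdots C_1$ be a product of independent copy matrices, and let $S$ be the average of six independent copies of $Y$. Each row of $Y$ is a unit vector, so $S$ is $6$-sparse. Applying $S$ to two stacks takes $\ell$ rounds with at most $12$ vectors per link.

We have $\E S=W^\ell$, which gives \eqref{eq:M1}. Also $\|W^\ell-\Pi\|\le\rho^\ell\le1/4$, so \eqref{eq:diam} applies. The columns of $W$ sum to one, so $\E|C\mathbf a|^2=|\mathbf a|^2$ for every stack $\mathbf a$. Hence $\E|Y\bu|^2=|\bu|^2$, and
\[
\E|S\bu|^2\le|W^\ell\bu|^2+\tfrac16\E|Y\bu|^2\le\big(\tfrac1{16}+\tfrac16\big)|\bu|^2 .
\]
This proves \eqref{eq:M2}, and hence \eqref{eq:M3} with $\theta=1$. The averages of $\bu,C_1\bu,\dots,Y\bu$ form a martingale that starts at zero. By independence of the rows, each increment has mean square at most $|\bu|^2/n$. Thus \eqref{eq:M3} also holds with $\theta=\ell/n$.

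(2) We use Chebyshev acceleration, as in \cite{scaman}, with an extra parameter for use in part (3). Fix an integer $s$ with $1\le s\le1/\gamma$, and put $g=\gamma s/2\le1/2$. Then $\|W^s-\Pi\|\le e^{-\gamma s}\le1-g$. Let $\nu=\lceil\sqrt{3/g}\rceil\le4/\sqrt{\gamma s}$, let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu$, and define
\[
Q_s=\frac{\mathcal T_\nu\big(W^s/(1-g)\big)}{\mathcal T_\nu\big(1/(1-g)\big)} .
\]
The polynomial $\mathcal T_\nu$ is bounded by one on $[-1,1]$ and convex on $[1,\infty)$, with $\mathcal T_\nu(1)=1$ and $\mathcal T_\nu'(1)=\nu^2$. So the denominator is at least $1+\nu^2g\ge4$. Therefore $Q=Q_s$ has range $s\nu$ and satisfies
\begin{equation}\label{eq:Q}
Q=Q^T,\qquad Q\one=\one,\qquad\|Q-\Pi\|\le1/4 .
\end{equation}
The deterministic rule $S=Q_1$, together with \eqref{eq:diam}, proves (2).

(3) Let $Q$ be any matrix of range $\ell$ that satisfies \eqref{eq:Q}. Put $a_i=\sum_j|Q_{ij}|$, $a=\max_ia_i$ and $B=\lceil22a^2\rceil$. Each agent $i$ independently draws $j_1,\dots,j_B$, independent and with probabilities $|Q_{ij}|/a_i$, and sets
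\[
(S\bu)_i=u_i+\frac{a_i}B\sum_{c=1}^B\operatorname{sgn}(Q_{ij_c})(u_{j_c}-u_i).
\]
This rule is $B$-sparse, has range $\ell$, and has mean $Q$. By symmetry of $Q$,
\begin{align*}
\E|S\bu-Q\bu|^2&\le\frac a{Bn}\sum_{i,j}|Q_{ij}|\,\|u_j-u_i\|^2\\
&\le\frac{4a^2}B|\bu|^2\le\frac2{11}|\bu|^2 .
\end{align*}
Since $\frac1{16}+\frac2{11}<\frac14$, condition \eqref{eq:M2} holds. Independence of the rows gives \eqref{eq:M3} with $\theta=1/n$. We apply this construction to two matrices and keep the better one.

First take $Q=Q_s$ with $s=\lfloor\gamma^{-1/2}\rfloor$. Then $\nu=\cO(\gamma^{-1/4})$ and $\ell=s\nu=\cO(\gamma^{-3/4})$. By the three-term recurrence, the absolute values of the coefficients of $\mathcal T_\nu$ sum to at most $3^\nu$. Powers of $W$ are stochastic and $1/(1-g)\le2$, so $a\le6^\nu$. Hence $\ln(B+1)=\cO(\gamma^{-1/4})$.

Next put $s=\lceil\ln8/\gamma\rceil$ and $\ell=\lceil\sqrt{2s\ln(32n)}\rceil$. Form $Q$ from $W^s$ by moving each entry with $\dist(i,j)>\ell$ to the diagonal of its row. By Lemma~\ref{lem:carne}, each such entry is at most $1/(16n)$. The symmetric matrix $Q-W^s$ therefore has absolute row sums at most $1/8$, and so has norm at most $1/8$. Since $\|W^s-\Pi\|\le1/8$, condition \eqref{eq:Q} holds. Here $a=1$, $B=22$ and $\ell=\cO(\sqrt{\ln n/\gamma})$.
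\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}
\begin{proof}
(1) Choose agents $i,j$ with $\dist(j,i)=D$. In dimension one, let every component equal $Lx^2/2$, and add $n\sqrt{2L\Delta}\,x$ to the components of agent $j$. The initial gap is $\Delta$. Before round $D$, the subspace of agent $i$ is $\{0\}$, and $|f'(0)|^2=2L\Delta\ge2\epsilon$. So $D$ rounds are necessary.

For the second term we follow the chain-splitting argument of \cite{scaman,ludesa,yuan}. By \cite[Lemmas 1--3]{carmon}, there are smooth functions $\Psi,\Phi$ on $\R$, bounded together with their first two derivatives, with the following properties. The function $\Psi$ vanishes on $(-\infty,1/2]$. If $\phi_1(x)=-\Psi(1)\Phi(x_1)$ and
\[
\phi_l(x)=\Psi(-x_{l-1})\Phi(-x_l)-\Psi(x_{l-1})\Phi(x_l)\quad(l\ge2),
\]
then $F=\sum_{l=1}^K\phi_l$ satisfies $F(0)-\inf F\le12K$, and $\|\nabla F(x)\|\ge1$ whenever $x_K=0$.

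Let $F_1$ and $F_2$ be the sums over odd and even $l$. The terms of each involve disjoint coordinates, so both are $C_0$-smooth for an absolute constant $C_0$. Put $\lambda=4C_0\sqrt{2\epsilon}/L$. For $c\in\{1,2\}$, let all components of the agents in $\mathcal V_c$ equal
\[
\frac n{\#\mathcal V_c}\cdot\frac{L\lambda^2}{4C_0}F_c(x/\lambda),
\]
and let all other components vanish. The components are $L$-smooth and $f(x)=\frac{L\lambda^2}{4C_0}F(x/\lambda)$. For $K=\lfloor\Lambda/(96C_0)\rfloor$, the initial gap is at most $\Delta$, and $\|\nabla f(x)\|^2\ge2\epsilon$ whenever $x_K=0$.

For $l\ge2$, the gradient of $\phi_l$ vanishes if $x_{l-1}=0$. Hence an agent whose subspace involves only the first $l-1$ coordinates can leave those coordinates by computation only if it owns $\phi_l$ and already has a vector with $x_{l-1}\ne0$. An even coordinate thus appears at least $h$ rounds after the preceding odd one. Reaching coordinate $K$ takes at least $h\lfloor K/2\rfloor=\Omega(h\Lambda)$ rounds. On any network, splitting the agents into two nearly equal parts gives $h\ge1$.

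(2) Let $c=\lfloor1/(32(1-\rho_0))\rfloor$. If $c=0$, take $W=\Pi$ and apply part (1). Otherwise put $\kappa=4c$ and form layers $t=1,\dots,\kappa$ of sizes $n_t=\kappa-t+1$. For $j$ in layer $t$, define
\[
U_{ij}=\begin{cases}1/n_t,&i\text{ in layer }t+1,\\ 1/(\kappa n_t),&i\text{ in layer }1,\\ 0,&\text{otherwise}.\end{cases}
\]
All rows and columns of $U$ sum to one. Let $W=(I_n+U)/2$, where $I_n$ is the identity matrix. For $u\in\R^n$ with mean zero, the bound $\|Uu\|\le\|u\|$ gives
\[
\|Wu\|^2\le\|u\|^2-\frac14\sum_{i,j}U_{ij}(u_i-u_j)^2 .
\]
For each of the $\kappa$ agents $i$ in layer $1$, we have $U_{ij}\ge1/\kappa^2$ for all $j$, and $\sum_j(u_i-u_j)^2\ge\|u\|^2$. Therefore $\rho^2\le1-1/(4\kappa)$, and $\rho\le1-1/(32c)\le\rho_0$.

The first $c$ layers and the last $2c$ layers each contain at least $n/4$ agents. A link advances by at most one layer, so the distance from the first set to the second is at least $c+1\ge1/(32(1-\rho_0))$. Part (1) gives the lower bound. Replacing $W$ by its Kronecker product with an averaging matrix preserves the radius, these proportions and this distance, and makes the network arbitrarily large.
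\end{proof}

\end{document}
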